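\documentclass[twocolumn,pra]{revtex4-1}
\usepackage{amssymb,amsmath,bbm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Id}{\mathbbm{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A canonical form for PEPS from a fractional Simple-Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Simple-Update algorithm rests on a quasi-canonical form of PEPS,
which Alkabetz and Arad showed to be a fixed point of Belief
Propagation. On a graph with loops this form need not be unique. We
ask how it can be made canonical. We keep its local isometry
conditions, but place $\lambda^{2-s}$ on each edge instead of the
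weight matrix $\lambda$. Then $s=1$ is the quasi-canonical form and
$s=0$ is the minimal canonical form. For $0<s\le1$, we prove that
every PEPS of a nonzero state can be brought to this form by a limit
of gauge transformations, uniquely up to unitaries, if and only if
every set of $n\ge1$ vertices spans fewer than $n/s$ edges. This
allows $s=1$ on trees, $s=1/2$ on finite pieces of the square lattice,
and exactly $s<2/k$ on $k$-regular graphs. In this range a local
algorithm converges to the form from every initial gauge. Under a
further condition on $s$, satisfied in the first two examples, the
form also gives an upper bound on the norm of the state.
\end{abstract}

\maketitle

\section{Introduction}

Many tensor networks describe the same state, because a matrix and its
inverse can be inserted on any edge. On a tree, the Schmidt
decomposition removes this gauge freedom. It puts a diagonal matrix of
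weights on each edge and makes the remaining tensors satisfy local
isometry conditions~\cite{Vidal}. The result always exists, and it is
unique up to unitaries.

The local conditions still make sense on a graph with loops. A
projected entangled pair state (PEPS) that satisfies them is called
quasi-canonical~\cite{AA}. This is the form used by the Simple-Update
(SU) algorithm~\cite{SU}, and one looks for it by running SU with
identity gates, the ``trivial-SU'' algorithm~\cite{AA,superorth}.
Alkabetz and Arad~\cite{AA} showed that every quasi-canonical form
gives a fixed point of Belief Propagation (BP), and so solves a
Bethe-Peierls approximation. Tindall and Fishman~\cite{TF} used this
to gauge networks with BP. The correspondence also explains why the
form is not canonical: the Bethe-Peierls equations have several
solutions already for a ferromagnet.

The available guarantees need strong assumptions. Midha \textit{et
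al.}~\cite{Midha} prove that a BP fixed point exists for injective
PEPS, and that it is unique and attracting when the tensors are close
to isometries. Ref.~\cite{Perspective} notes that the convergent
minimization methods for graphical models do not carry over, since the
Bethe free energy of a PEPS is unbounded below as a function of the
messages. Other gauges give up the local isometry conditions.
Evenbly's~\cite{Evenbly} uses the full environment of an edge. The
minimal canonical form of Acuaviva \textit{et al.}~\cite{MCF} exists
and is unique for all tensors, but it differs from the Schmidt form
already for a uniform matrix product state.

For graphical models with positive weights there is a known remedy.
Fractional BP~\cite{WH} changes the coefficients of the entropies in
the Bethe free energy. A counting condition on these coefficients
makes the free energy convex~\cite{convex}, and suitable choices give
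upper bounds on the partition function~\cite{TRW}. The proofs use the
concavity of entropy on probability distributions. They do not apply
to PEPS, whose BP ``marginals'' are complex~\cite{AA}.

Here we ask whether the quasi-canonical form has a fractional version
that is truly canonical. It does, and it is obtained by changing one
exponent $s$. We find the exact range of $s$ in which the form exists
and is unique for all PEPS on a given graph. In this range we give a
convergent algorithm. In a smaller range we prove an upper bound on
$\langle\psi|\psi\rangle$. Injectivity is never assumed. On a tree the
range includes $s=1$, where we recover the Schmidt form and the exact
norm.

We follow the strategy of Ref.~\cite{MCF}, which is to minimize a norm
over the gauge group and argue as Kempf and Ness did~\cite{KN}. Their
argument is known to extend beyond Euclidean norms~\cite{AL}. The new
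point is that the SU isometry conditions are the optimality conditions
for one particular norm. For tensors with two virtual legs, similar
optimizations appear in Pisier's vector-valued Schatten
spaces~\cite{Pisier} and in Burri's work on R\'enyi mutual
information~\cite{Burri}.

\section{A fractional quasi-canonical form}

Let $G=(V,E)$ be a finite connected graph with at least one edge and
no self-loops. Parallel edges are allowed. A PEPS has a tensor
$T_a\in\C^{d_a}\otimes\bigotimes_{e\ni a}\C^{D_e}$ at each vertex, and
contracting the virtual legs gives a state $\ket{\psi}$. We always
assume $\ket{\psi}\ne0$. The PEPS is \emph{injective} if each $T_a$ is
an injective map from its virtual legs to its physical leg. A matrix
with subscript $e$ acts on leg $e$. The symbol $\norm{\cdot}$ is the
Euclidean norm of a tensor or the operator norm of a matrix, and
$\norm{\cdot}_p$ is the Schatten norm.

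We identify the network with the vector $\mcT=\bigotimes_aT_a$ and fix
an orientation $e=(a,b)$ of every edge. A gauge transformation applies
an invertible $g_e$ to $T_a$ and $(g_e^{-1})^T$ to $T_b$. As in
Ref.~\cite{MCF}, two networks are \emph{equivalent} if the closures of
their gauge orbits intersect. Equivalent networks give the same state.
Limits are needed even on a tree, where they remove redundant bond
dimensions. A network with smaller bonds is compared with $\mcT$ by
padding it with zeros.

Let $\lambda_e$ be positive diagonal matrices of size at most $D_e$,
with non-increasing entries and $\Tr\lambda_e^2=1$. Tensors $\Gamma_a$
satisfy the \emph{local canonical conditions} if, for all $e\ni a$,
\begin{align}
\label{eq:canonical}
  \Tr_{\ne e}\Big[\bigotimes_{f\ni a,\,f\ne e}\lambda_f^2\;
    \ket{\Gamma_a}\bra{\Gamma_a}\Big]=\Id .
\end{align}
The trace is over all legs other than $e$, including the physical one.
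In a quasi-canonical PEPS, the matrix on the edge $e$ is $\lambda_e$.

Now fix exponents $0<s_e\le1$. An \emph{$s$-canonical form} of $\mcT$
consists of tensors $\Gamma_a$ and weights $\lambda_e$ that satisfy
\eqref{eq:canonical}, together with a number $Z_s>0$, such that $\mcT$
is equivalent to $\sqrt{Z_s}$ times the network with $\Gamma_a$ on the
vertices and
\begin{align*}
  \Lambda_e=\lambda_e^{\,2-s_e}
\end{align*}
on the edges. Different ways of absorbing $\Lambda_e$ into its two
neighbors differ by a gauge transformation. We regard two forms as the
same if they have the same $Z_s$ and $\lambda_e$, and their $\Gamma_a$
differ by a unitary gauge transformation that commutes with the
weights.

For $s=1$ this is the quasi-canonical form. For $s=0$, absorbing one
$\lambda_e$ on each side gives tensors whose reduced states agree at
the two ends of every edge. That is the condition for the minimal
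canonical form~\cite{MCF}.

The corresponding change to trivial-SU is small. A trivial-SU step
fuses $\Gamma_a\Lambda_e\Gamma_b$, multiplies each outer leg $f$ by
$\Lambda_f$, and performs a singular value decomposition. If the outer
legs are multiplied by $\Lambda_f^{1/(2-s_f)}$ instead, then
$s$-canonical forms are fixed points. For $s=1/2$ the power is $2/3$.

\section{Existence and uniqueness}

For $U\subseteq V$, let $s(U)$ be the sum of $s_e$ over the edges with
both ends in $U$. Our main result is the following.

\begin{theorem}
\label{thm:main}
Fix $G$ and exponents $0<s_e\le1$. Every PEPS on $G$ with
$\ket{\psi}\ne0$, of any physical and bond dimensions, has exactly one
$s$-canonical form if and only if
\begin{align}
\label{eq:count}
  s(U)<|U|\quad\text{for all nonempty }U\subseteq V .
\end{align}
If $s(U)>|U|$ for some $U$, then uniqueness fails for an injective
PEPS of bond dimension at most $2$.
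\end{theorem}

Condition \eqref{eq:count} is the strict version of the classical
counting condition~\cite{convex}, so complex tensors have the same
threshold as positive ones. For $s=1$ it holds exactly on trees. For a
constant $s$ on a $k$-regular graph it reads $s<2/k$. On a finite
piece of the square lattice it holds for $s=1/2$.

Uniqueness prevents the form from breaking symmetries. If a product of
on-site unitaries maps $\mcT$ to an equivalent network, then it acts
on the $\Gamma_a$ as a unitary gauge transformation that commutes with
the weights. We also note that an injective PEPS needs no limit and no
reduction of its bonds. For such a PEPS,
$\norm{g\mcT}\ge c\prod_e\norm{g_e}\norm{g_e^{-1}}$ with $c>0$. Since
scalar $g_e$ act trivially, its orbit is closed.

To prove the theorem, we first share each exponent between the two
ends of its edge. If \eqref{eq:count} holds, there are
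$\theta_{a,e}>0$ such that
\begin{align}
\label{eq:split}
  \theta_{a,e}+\theta_{b,e}=s_e,\qquad
  \Theta_a:=\sum_{e\ni a}\theta_{a,e}<1 .
\end{align}
Indeed, $s(U)\le(1-\delta)|U|$ for some $\delta>0$ and all $U$. By the
max-flow min-cut theorem, each edge can send its supply $s_e$ to its
endpoints so that no vertex receives more than $1-\delta$. Mixing in a
little of the equal split makes all shares positive.

For a single tensor $T$ with shares $\theta_e$, define
\begin{align}
\label{eq:norm}
  \norm{T}_\theta^2=\max_{\sigma}\,
  \bra{T}\bigotimes_e\sigma_e^{\theta_e}\ket{T},
\end{align}
where the maximum is over one density matrix $\sigma_e$ for each
virtual leg. This defines a norm that is invariant under unitaries on
the legs, and
\begin{align}
\label{eq:compare}
  \norm{T}^2\prod_eD_e^{-\theta_e}\le\norm{T}_\theta^2\le\norm{T}^2 .
\end{align}
Let
\begin{align*}
  M_e(\sigma)=\Tr_{\ne e}\Big[\bigotimes_{f\ne e}
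    \sigma_f^{\theta_f}\,\ket{T}\bra{T}\Big].
\end{align*}
Up to transposition, this is the BP message that leaves through $e$
when the messages $\sigma_f^{\theta_f}$ come in. The proof has a local
step and a global step, which we state as two lemmas.

\begin{lemma}
\label{lem:local}
Let $T\ne0$, $\theta_e>0$ and $\Theta=\sum_e\theta_e<1$.

(i) The maximizer in \eqref{eq:norm} is unique. It is the only tuple
of density matrices for which $T$ is supported on the product of the
supports of the $\sigma_e$ and, for some $z>0$,
\begin{align}
\label{eq:stat}
  M_e(\sigma)=z\,\sigma_e^{1-\theta_e}\quad\text{for all }e .
\end{align}
In that case $z=\norm{T}_\theta^2$.

(ii) Let $\sigma$ be the maximizer and let $X=\sum_eX_e$ with $X_e$
Hermitian. Then $\ln\norm{e^{tX}T}_\theta$ is convex in $t$, and
\begin{align*}
  0\le\ln\frac{\norm{e^XT}_\theta}{\norm{T}_\theta}
   -\sum_e\Tr\sigma_eX_e
  \le\sum_e\frac{\norm{X_e}^2}{\theta_e(1-\Theta)} .
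\end{align*}
The first inequality is strict unless $T$ is an eigenvector of $X$.
\end{lemma}

Here Lieb's concavity theorem takes over the role of the concavity of
entropy. It applies because the shares at a vertex add up to less than
one. The proof is in Appendix~\ref{app:lemmas}.

For a nonzero network, let $\sigma_{a,e}$ be the maximizers for $T_a$,
and put
\begin{align*}
  \mcN(\mcT)=\prod_a\norm{T_a}_{\theta_a},\qquad
  \Delta_e=\sigma_{a,e}-\sigma_{b,e}^T .
\end{align*}
Both depend continuously on $\mcT$, the second because the maximizers
are unique. We call the network \emph{balanced} if all $\Delta_e$
vanish. Consider the gauge transformation $g_e=e^{X_e}$ with $X_e$
Hermitian, which we denote by $e^X$. Adding Lemma~\ref{lem:local}(ii)
over the vertices gives
\begin{align}
\label{eq:sandwich}
  0\le\ln\frac{\mcN(e^X\mcT)}{\mcN(\mcT)}-\sum_e\Tr\Delta_eX_e
  \le L\sum_e\norm{X_e}^2,
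\end{align}
where $L=\max_{a,e}2/[\theta_{a,e}(1-\Theta_a)]$.

\begin{lemma}
\label{lem:global}
Assume \eqref{eq:split} and $\ket{\psi}\ne0$. Then $\mcN$ attains its
minimum on the orbit closure of $\mcT$, at a balanced network. Any two
balanced networks that are equivalent to $\mcT$ differ by a unitary
gauge transformation.
\end{lemma}

This is the Kempf-Ness argument, with \eqref{eq:sandwich} supplying
the convexity. It too is proved in Appendix~\ref{app:lemmas}.

It remains to identify balanced networks with $s$-canonical forms.
Suppose that
\begin{align}
\label{eq:dictionary}
  T_a=\sqrt{z_a}\,\bigotimes_{e\ni a}\lambda_e^{1-\theta_{a,e}}\,
  \Gamma_a ,
\end{align}
so that the matrix between $\Gamma_a$ and $\Gamma_b$ is
$\lambda_e^{2-s_e}$. If $C_e$ is the left side of
\eqref{eq:canonical}, then
\begin{align*}
  M_e(\lambda^2)=z_a\,\lambda_e^{1-\theta_{a,e}}\,C_e\,
  \lambda_e^{1-\theta_{a,e}} .
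\end{align*}
Hence $C_e=\Id$ is the same as \eqref{eq:stat} with
$\sigma_e=\lambda_e^2$ and $z=z_a$. By Lemma~\ref{lem:local}(i), every
$s$-canonical form therefore gives a balanced network with
$\mcN^2=Z_s$.

Conversely, take a balanced network. A unitary gauge transformation
makes $\sigma_{a,e}=\sigma_{b,e}$ diagonal and non-increasing. Restrict
each bond to the support of this matrix and call the result
$\lambda_e^2$. Then \eqref{eq:dictionary} with
$z_a=\norm{T_a}_{\theta_a}^2$ defines an $s$-canonical form.

Existence now follows from Lemma~\ref{lem:global}. By the same lemma,
two forms of $\mcT$ give balanced networks that differ by unitaries
$u_e$. So they have the same $Z_s$, and
$\lambda_e'^2=u_e\lambda_e^2u_e^\dagger$. The weights are ordered, so
they agree and commute with $u_e$. The tensors $\Gamma'_a$ and
$u\Gamma_a$ agree up to phases whose product is $1$. Since $G$ is
connected, these phases can be absorbed in the $u_e$. This proves that
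\eqref{eq:count} is sufficient. Its necessity, and the last claim of
the theorem, come from ferromagnetic examples in
Appendix~\ref{app:sharp}.

\section{A convergent gauging algorithm}

The proof suggests an algorithm. One sweep has two local steps:
\begin{enumerate}
\item At every vertex, find the maximizers $\sigma_{a,e}$.
\item On every edge, apply the gauge transformation
  $g_e=\exp(-\Delta_e/2L)$.
\end{enumerate}

\begin{theorem}
\label{thm:alg}
Assume \eqref{eq:split} and $\ket{\psi}\ne0$, and suppose that step 1
is done exactly. Then, from any initial network $\mcT$, the iterates
converge to the $s$-canonical form \eqref{eq:dictionary}, up to
unitary gauge transformations. The mismatches at sweeps
$t=0,1,\ldots$ satisfy
\begin{align*}
  \sum_{t\ge0}\sum_e\norm{\Delta_e^{(t)}}_2^2\le
  2L\ln\frac{\prod_a\norm{T_a}^2\prod_eD_e^{s_e}}
            {\langle\psi|\psi\rangle}.
\end{align*}
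\end{theorem}

Indeed, by \eqref{eq:sandwich} a sweep lowers $\ln\mcN$ by at least
$\sum_e\norm{\Delta_e}_2^2/4L$. Initially
$\mcN^2\le\prod_a\norm{T_a}^2$. The norm of a contraction is at most
the product of the Euclidean norms of its tensors, so
\eqref{eq:compare} gives
$\mcN^2\ge\langle\psi|\psi\rangle\prod_eD_e^{-s_e}$ at all times. This
proves the inequality. The iterates are bounded because $\mcN$ does
not increase. Each limit point lies in the orbit closure and is
balanced, and Lemma~\ref{lem:global} completes the proof.

For maximal degree $k$ and a constant $s<2/k$, the equal split gives
$L=4/[s(1-ks/2)]$. If the logarithm above is $O(|E|)$, then within
$O(L/\epsilon^2)$ sweeps the average of $\norm{\Delta_e}_2^2$ over the
edges drops below $\epsilon^2$. This number does not depend on the
size of the system.

Step 1 is a concave maximization that involves one tensor. When all
shares are at most $1/2$, as they are for the equal split, it can be
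done by iterating the BP-like rule
\begin{align}
\label{eq:inner}
  \sigma_e\leftarrow
  \frac{M_e(\sigma)^{1/(1-\theta_e)}}
       {\Tr M_e(\sigma)^{1/(1-\theta_e)}} .
\end{align}
Started from maximally mixed states, this converges geometrically with
rate at most $\Theta$; see Appendix~\ref{app:inner}.

\section{An upper bound on the norm}

For $s=1$, the constant $Z_s$ is the Bethe-Peierls estimate of
$\langle\psi|\psi\rangle$. For suitable smaller exponents it becomes a
rigorous bound. Call $F\subseteq E$ an \emph{induced forest} if it has
no cycle and no edge outside $F$ joins two vertices of the same
component of $(V,F)$. Let $Z_0$ be the infimum of
$\prod_a\norm{T_a}^2$ over all gauges. This is the bound on
$\langle\psi|\psi\rangle$ given by the minimal canonical form.

\begin{theorem}
\label{thm:bound}
Let $\ket{\psi}\ne0$. Suppose there is a random induced forest $F$
with $\Pr[e\in F]\ge s_e>0$ for all $e$. Then \eqref{eq:count} holds,
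and
\begin{align}
\label{eq:bound}
  \langle\psi|\psi\rangle\le Z_s\le
  Z_0\exp\Big(-\sum_es_eS_e\Big),
\end{align}
where $S_e=-\Tr\lambda_e^2\ln\lambda_e^2$ is the entropy of the
$s$-canonical weights.
\end{theorem}

For the first inequality we take many copies of the network and sort
the states of each bond by their permutation symmetry. Within one
symmetry sector, every forest edge gains a factor equal to the
dimension of its representation. Averaging over $F$ turns these gains
into the powers in \eqref{eq:norm}. The proof is in
Appendix~\ref{app:bound}.

On a tree we can take $F=E$ and $s=1$, and the first inequality is an
equality. On a finite piece of the square lattice, $F$ is the set of
horizontal edges or the set of vertical edges, which gives $s=1/2$.
Straight lines give $s=1/3$ on pieces of the cubic and triangular
lattices. Zigzag chains give $s=2/3$ on pieces of the honeycomb
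lattice. In each case $s=2/k$, where $k$ is the coordination number.

The theorem is a PEPS counterpart of the tree-reweighted
bound~\cite{TRW}. Gauge optimization has been combined with H\"older
bounds for classical models in Ref.~\cite{Ahn}. The second inequality
shows that the gain over the minimal canonical form is exponential in
the total entropy of the weights.

Uniqueness has a price, which a solvable example makes explicit. Put a
state $\sum_i\sqrt{p_i}\ket{ii}$ on each edge, and let each site hold
its halves of these states. Then $\Gamma_a$ is the identity map, and
\eqref{eq:canonical} holds for any weights. The edge matrices
$\Lambda_e\propto\mathrm{diag}\sqrt p$ are the exact Schmidt
coefficients for every $s$. However, each edge contributes a factor
$(\sum_ip_i^{1/(2-s)})^{2-s}$ to $Z_s$. For $s<1$ and entangled pairs
this exceeds $1$, whereas ordinary BP gives the exact norm.

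\section{Discussion}

The quasi-canonical form and the minimal canonical form are the two
ends of one family. Its members are canonical for all PEPS exactly
when the counting condition \eqref{eq:count} holds. There the
fractional Bethe free energy $-\ln Z_s$ has a variational principle,
\begin{align*}
  \ln Z_s=\inf_g\max_\sigma\sum_a\ln
  \bra{gT_a}\bigotimes_{e\ni a}\sigma_{a,e}^{\theta_{a,e}}
  \ket{gT_a},
\end{align*}
which involves only gauges and density matrices. The inner problem is
concave, and the outer one is convex along the curves $e^{tX}g$.

Our guarantees do not cover ordinary BP on graphs with loops. Whether
convergent minimization methods extend to that
case~\cite{Perspective} is a question we have not answered. We also
have not shown that the fractional trivial-SU step converges by
itself; Theorem~\ref{thm:alg} concerns the two-step algorithm.
Finally, we have made no numerical tests. It would be useful to
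compare truncation in the $s$-canonical gauge with the usual SU
truncation, particularly near the points where BP breaks a symmetry.

\onecolumngrid
\appendix

\section{Results used in the proofs}

\paragraph*{(A1) Lieb--Ando concavity~\cite{Lieb}.}
If $\alpha_e>0$ and $\sum_e\alpha_e\le1$, the map
$(y_e)\mapsto\bigotimes_ey_e^{\alpha_e}$ is jointly operator concave
on positive semi-definite matrices.

\paragraph*{(A2) Pinsker's inequality for R\'enyi divergences.}
For density matrices $\sigma,\omega$ and $0<r<1$,
\begin{align*}
  \Tr\sigma^{1-r}\omega^r\le
  \exp\Big(-\tfrac12r(1-r)\norm{\omega-\sigma}_1^2\Big).
\end{align*}
The classical case is Gilardoni's inequality; see
Ref.~\cite{Pinsker}. The matrix case follows by measuring in an
eigenbasis of $\omega-\sigma$. This preserves the trace distance and
does not decrease the left side~\cite{Petz}.

\paragraph*{(A3) The three-lines theorem.}
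Let $v(\zeta)$ be an entire function with values in a
finite-dimensional normed space, bounded on vertical strips. Then
$\ln\sup_{y\in\mathbb R}\norm{v(t+iy)}$ is convex in $t$.

\paragraph*{(A4) Gauge orbits~\cite{KN,Wallach}.}
The orbit closure of $\mcT$ contains exactly one closed orbit. The
Euclidean norm attains its minimum over the closure on that orbit.
There are Hermitian $X_e$ for which $\lim_{t\to\infty}e^{tX}\mcT$
exists and lies in the closed orbit.

\paragraph*{(A5) Schur--Weyl duality~\cite{Harrow}.}
We have $(\C^D)^{\otimes M}=\bigoplus_\mu\mathcal Q_\mu\otimes
\mathcal P_\mu$, where $\mu$ runs over the partitions of $M$ with at
most $D$ parts. Here $\mathcal Q_\mu$ and $\mathcal P_\mu$ are
irreducible representations of $U(D)$ and of the permutation group.
The projectors $\Pi_\mu$ onto the summands are real. For fixed $D$,
the number of partitions and $\dim\mathcal Q_\mu$ are at most
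polynomial in $M$, and
\begin{align*}
  n_\mu:=\dim\mathcal P_\mu\ge e^{MH(\mu/M)}/\poly(M),
\end{align*}
where $H$ is the Shannon entropy. The character $\chi_\mu$ of
$\mathcal Q_\mu$ is a polynomial in the eigenvalues $x_i$ with
non-negative coefficients, and $\prod_ix_i^{\mu_i}$ appears in it with
coefficient $1$.

\section{Proofs of Lemmas~\ref{lem:local} and \ref{lem:global}}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:local}}

\paragraph{A maximizer has the stated properties.}
Let $\sigma$ be a maximizer and let $z>0$ be the maximum. Each
$\sigma_e$ maximizes $\Tr M_e\sigma_e^{\theta_e}$ with the other legs
fixed. The equality case of H\"older's inequality, with exponents
$1/(1-\theta_e)$ and $1/\theta_e$, gives
$M_e\propto\sigma_e^{1-\theta_e}$. The constant is
$\Tr M_e\sigma_e^{\theta_e}=z$, so \eqref{eq:stat} holds.

Let $Q_e$ project onto the kernel of $\sigma_e$, and let
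$P=\bigotimes_e(\Id-Q_e)$. Replace $\sigma_e$ by
$(1-\epsilon\Tr Q_e)\sigma_e+\epsilon Q_e$. For small $\epsilon$, all
eigenvalues of these matrices are at least $\epsilon$. The objective
is then at least
\begin{align*}
  (1-O(\epsilon))\,z+\epsilon^\Theta\norm{(\Id-P)T}^2 .
\end{align*}
Since $\Theta<1$, this exceeds $z$ for small $\epsilon$ unless $PT=T$.

\paragraph{These properties determine $\sigma$.}
Let $\sigma$ be any tuple that satisfies \eqref{eq:stat} and $PT=T$.
Its objective value is $z$. Put $\alpha_e=\theta_e/\Theta$ and
\begin{align*}
  K(y)=\bra{T}\bigotimes_ey_e^{\alpha_e}\ket{T}.
\end{align*}
This function is homogeneous of degree one, and it is concave by (A1).
We compute its gradient at the positive definite point
$b_e=\sigma_e^\Theta+Q_e$. Since $Q_fT=0$, fixing $y_f=b_f$ for
$f\ne e$ gives $K=\Tr M_ey_e^{\alpha_e}$. The matrix $M_e$ commutes
with $b_e$, so the gradient in $y_e$ is
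$\alpha_eM_eb_e^{\alpha_e-1}=\alpha_ez\,\sigma_e^{1-\Theta}$. Concavity
and homogeneity give
\begin{align*}
  K(y)\le z\sum_e\alpha_e\Tr\sigma_e^{1-\Theta}y_e .
\end{align*}
Take positive definite density matrices $\omega_e$ and substitute
$y_e=\omega_e^\Theta/\Tr\sigma_e^{1-\Theta}\omega_e^\Theta$. Together
with (A2), this yields
\begin{align}
\label{eq:key}
  \bra{T}\bigotimes_e\omega_e^{\theta_e}\ket{T}
  \le z\prod_e\big(\Tr\sigma_e^{1-\Theta}\omega_e^\Theta
      \big)^{\alpha_e}
  \le z\exp\Big(-\frac{1-\Theta}{2}\sum_e\theta_e
      \norm{\omega_e-\sigma_e}_1^2\Big).
\end{align}
By continuity \eqref{eq:key} holds for all density matrices. So
$\sigma$ is the unique maximizer, which proves (i).

\paragraph{The upper bound in (ii).}
Let $\tau_e$ be any density matrices. Write
$e^{X_e}\tau_e^{\theta_e}e^{X_e}=c_e\,\omega_e^{\theta_e}$, where
$c_e>0$ and $\omega_e$ is a density matrix. Taking the Schatten
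$1/\theta_e$ norm of $\tau_e^{\theta_e}$ gives
$1=c_e\norm{e^{-X_e}\omega_e^{\theta_e/2}}_{2/\theta_e}^2$. By the
inequalities of H\"older and Jensen,
\begin{align*}
  \norm{e^{-X_e}\omega_e^{\theta_e/2}}_{2/\theta_e}
  \ge\Tr\big(e^{-X_e}\omega_e^{\theta_e/2}\,
     \omega_e^{1-\theta_e/2}\big)
  \ge e^{-\Tr\omega_eX_e}.
\end{align*}
Hence $\ln c_e\le2\Tr\sigma_eX_e+2\norm{X_e}\delta_e$, where
$\delta_e=\norm{\omega_e-\sigma_e}_1$. Now \eqref{eq:key} gives
\begin{align*}
  \ln\bra{T}e^X\bigotimes_e\tau_e^{\theta_e}\,e^X\ket{T}
  &\le\ln z+\sum_e\Big(2\Tr\sigma_eX_e+2\norm{X_e}\delta_e
     -\frac{\theta_e(1-\Theta)}{2}\delta_e^2\Big)\\
  &\le\ln z+2\sum_e\Big(\Tr\sigma_eX_e
     +\frac{\norm{X_e}^2}{\theta_e(1-\Theta)}\Big).
\end{align*}
Maximizing over $\tau$ and dividing by $2$ proves the upper bound.

\paragraph{Convexity and the lower bound.}
For real $y$, the operator $e^{iyX}$ is a product of unitaries on the
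legs. So $\norm{e^{\zeta X}T}_\theta$ depends only on
$\mathrm{Re}\,\zeta$, and $h(t)=\ln\norm{e^{tX}T}_\theta$ is convex by
(A3). Put $c=\sum_e\Tr\sigma_eX_e$. The upper bound gives
$h(t)\le h(0)+ct+O(t^2)$ for both signs of $t$. For a convex function
this forces $h'(0)=c$, and so $h(1)\ge h(0)+c$.

Suppose that equality holds. Then $h$ is affine with slope $c$ on
$[0,1]$. Let $T'=e^{X/2}T$, let $\sigma'$ be its maximizer, and put
\begin{align*}
  B=\bigotimes_e(\sigma'_e)^{\theta_e/2},\qquad
  v(\zeta)=B\,e^{\zeta(X-c)}T' .
\end{align*}
For $|\mathrm{Re}\,\zeta|\le1/2$ we have
$\norm{v(\zeta)}\le\norm{e^{\zeta(X-c)}T'}_\theta=\norm{T'}_\theta
=\norm{v(0)}$. Parseval's identity on the circle $|\zeta|=1/2$ shows
that all Taylor coefficients of $v$ of positive order vanish. In
particular $B(X-c)^2T'=0$. By (i), $T'$ lies in the range of the
Hermitian operator $B$, so $\bra{T'}(X-c)^2\ket{T'}=0$. Thus
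$XT'=cT'$, and $XT=cT$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:global}}

\paragraph{Existence.}
The orbit closure consists of product vectors, all of which contract
to $\ket{\psi}\ne0$. By \eqref{eq:compare}, the sublevel sets of
$\mcN$ in it are compact, so there is a minimizer. At a minimizer, the
upper bound in \eqref{eq:sandwich} with $X_e=-\Delta_e/2L$ forces all
$\Delta_e$ to vanish.

\paragraph{Uniqueness within an orbit.}
Let $\mcT'$ be balanced. By \eqref{eq:sandwich},
$\mcN(e^X\mcT')\ge\mcN(\mcT')$ for all Hermitian $X$. Equality
requires equality in the first inequality of
Lemma~\ref{lem:local}(ii) at every vertex. In that case $e^X\mcT'$ is
a positive multiple of $\mcT'$ with the same value of $\mcN$. Thus
\begin{align}
\label{eq:rigid}
  \mcN(e^X\mcT')=\mcN(\mcT')\quad\Longrightarrow\quad
  e^X\mcT'=\mcT' .
\end{align}
Every gauge transformation has a polar decomposition $ue^X$, and
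$\mcN$ is invariant under the unitary $u$. So a balanced network
minimizes $\mcN$ on its orbit. If $ue^X\mcT'$ is also balanced, the
two values of $\mcN$ agree, and \eqref{eq:rigid} gives
$ue^X\mcT'=u\mcT'$.

\paragraph{A balanced network has a closed orbit.}
Choose $X$ for $\mcT'$ as in (A4). The function
$\ln\mcN(e^{tX}\mcT')$ is convex and bounded above on $[0,\infty)$, so
it is non-increasing there. It is minimal at $t=0$, so it is constant.
By \eqref{eq:rigid}, $e^{tX}\mcT'=\mcT'$ for all $t\ge0$. Hence
$\mcT'$ itself lies in the closed orbit.

If $\mcT'$ is equivalent to $\mcT$, this closed orbit lies in the
orbit closure of $\mcT$. By (A4) there is only one such orbit, and the
previous step applies. \hfill$\blacksquare$

\subsection{Convergence of the iteration \eqref{eq:inner}}
\label{app:inner}

This is a standard contraction argument for multi-homogeneous
maps~\cite{GTH}. Restrict each leg to the support of $T$ on that leg.
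The maximizer is positive definite there, and so are all iterates
after the first step. For positive definite $x,x'$, Hilbert's
projective distance $\rho(x,x')$ is the least value of
$\ln(\beta/\alpha)$ with $\alpha,\beta>0$ and
$\alpha x\le x'\le\beta x$.

In the variables $x_e=\sigma_e^{\theta_e}$, the iteration is
$x_e\leftarrow M_e^{\theta_e/(1-\theta_e)}$ up to normalization. The
matrix $M_e$ is linear and monotone in each $x_f$. For
$\theta_e\le1/2$ the exponent is at most $1$, so the power is operator
monotone. Suppose $\rho(x_f,x_f')\le\theta_fR$ for all $f$. After one
step,
\begin{align*}
  \rho(x_e,x_e')\le\frac{\theta_e}{1-\theta_e}(\Theta-\theta_e)R
  \le\theta_e\,\Theta R .
\end{align*}
Taking $x'$ to be the fixed point given by the maximizer proves the
claim.

\section{Failure of uniqueness at and beyond the threshold}
\label{app:sharp}

Suppose that \eqref{eq:count} fails. If $s(U)>|U|$ for some $U$, choose
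such a set. Otherwise choose a nonempty $U$ with $s(U)=|U|$. Passing to
a component, we may assume that $U$ is connected. Give the edges inside
$U$ bond dimension $2$ and all other edges bond dimension $1$. The
vertices outside $U$ carry the scalar $1$. Below, $a$ and $e$ run over
the vertices and edges inside $U$, and $k_a\ge1$ is the degree of $a$
there.

\paragraph{The case $s(U)=|U|$.}
Take the GHZ tensors $T_a=\sum_{j=0,1}\ket{j}\ket{j\cdots j}$. Choose
any $\ell_0\ge\ell_1>0$ with $\ell_0^2+\ell_1^2=1$, and put
\begin{align*}
  \lambda_e=\mathrm{diag}(\ell_0,\ell_1),\qquad
  \Gamma_a=\sum_j\ell_j^{\,1-k_a}\ket{j}\ket{j\cdots j}.
\end{align*}
These satisfy \eqref{eq:canonical}. With $\lambda_e^{2-s_e}$ on the
edges, the coefficients in sector $j$ multiply to $\ell_j$ raised to
the power
\begin{align*}
  \sum_a(1-k_a)+\sum_e(2-s_e)=|U|-s(U)=0 .
\end{align*}
Since $U$ is connected, a diagonal gauge transformation turns this
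network into $\mcT$. So there is a continuum of $s$-canonical forms.

\paragraph{The case $s(U)>|U|$.}
This is the usual symmetry breaking of a ferromagnet in a Bethe-type
approximation. For a string $i\in\{0,1\}^{k_a}$, let
$w_a(i)=1+\epsilon$ if all its bits agree and $w_a(i)=\epsilon$
otherwise. The tensors $T_a=\sum_i\sqrt{w_a(i)}\ket{i}\ket{i}$ are
injective for $\epsilon>0$.

Consider probability distributions $q_a$ on these strings whose
one-bit marginals $q_e$ agree at the two ends of each edge. Suppose
that, for some positive functions $x_{a,e}$,
\begin{align}
\label{eq:classical}
  q_a(i)\propto w_a(i)\prod_{e\ni a}x_{a,e}(i_e),\qquad
  x_{a,e}\,x_{b,e}\propto q_e^{s_e}.
\end{align}
Put $\lambda_e^2=\mathrm{diag}\,q_e$ and
$\Gamma_a=\bigotimes_e\lambda_e^{-1}\sum_i\sqrt{q_a(i)}\ket{i}\ket{i}$.
Then \eqref{eq:canonical} holds. By \eqref{eq:classical}, the network
with $\lambda_e^{2-s_e}$ on the edges is a diagonal gauge transform of
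a positive multiple of $\mcT$. After ordering the weights we have an
$s$-canonical form. The choice $x_{a,e}=1$ is one solution, and by the
bit-flip symmetry of $w_a$ all its weights are flat.

To find another, maximize
\begin{align*}
  \Phi(q)=\sum_a\Big(H(q_a)+\sum_iq_a(i)\ln w_a(i)\Big)
  -\sum_es_eH(q_e)
\end{align*}
over all consistent distributions. At a maximum no $q_e$ is
deterministic. If one were, flipping that bit with a small probability
$t$ at both ends would change $\Phi$ by
$(2-s_e)H(t,1-t)-O(t)>0$. Next, no $q_a$ has a zero entry. If one did,
mixing it with weight $t$ with the product of its marginals would keep
the marginals and gain entropy of order $t\ln(1/t)$. So the maximum is
interior. The Lagrange conditions for the linear consistency
constraints are exactly \eqref{eq:classical}, with multipliers
$\ln x_{a,e}$.

The all-zero configuration has $\Phi=|U|\ln(1+\epsilon)>0$. If all
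$q_e$ are uniform, then
\begin{align*}
  \Phi\le\sum_a\ln(2+2^{k_a}\epsilon)-s(U)\ln2,
\end{align*}
which is negative for small $\epsilon$. The maximum therefore gives a
second $s$-canonical form, whose weights are not all flat. This
completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:bound}}
\label{app:bound}

A forest has at most $|U|-1$ edges inside a nonempty set $U$. So
\eqref{eq:count} holds, and we fix shares as in \eqref{eq:split}.

\subsection{The first inequality}

We show that $\norm{\psi}\le\mcN(\mcT)$ for every network. For the
balanced network this is the claim. The use of many copies and
Schur--Weyl duality is familiar from the quantum marginal
problem~\cite{CM}. Below, $\poly$ denotes a polynomial in $M$ that may
depend on the graph and the bond dimensions.

The state $\ket{\psi}^{\otimes M}$ is the PEPS with tensors
$T_a^{\otimes M}$. Insert $\Id=\sum_\mu\Pi_\mu^T\Pi_\mu$ on every
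edge. This writes $\ket{\psi}^{\otimes M}$ as a sum of polynomially
many PEPS $\ket{\psi_\mu}$, one for each choice $\mu=(\mu_e)$, with
tensors
\begin{align*}
  R_a=\bigotimes_{e\ni a}\Pi_{\mu_e}\,T_a^{\otimes M}.
\end{align*}
Each $R_a$ is invariant under permuting the $M$ copies on all of its
legs at once. Its reduced operator on leg $e$ therefore has the form
$Y\otimes\Id$ on $\mathcal Q_{\mu_e}\otimes\mathcal P_{\mu_e}$. So,
as a map from leg $e$ to the other legs, $R_a$ has squared operator
norm at most $\norm{R_a}^2/n_{\mu_e}$.

Fix an induced forest $F$. Choose a root in each of its trees and
contract outwards from it, leaving all other legs open. Each step
applies one of the maps just described. Because $F$ is induced, the
remaining edges join different trees. Contracting two tensors along
their common legs gives a tensor whose Euclidean norm is at most the
product of their norms. Adding the trees one at a time, we get
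\begin{align*}
  \norm{\psi_\mu}^2\le\prod_a\norm{R_a}^2\prod_{e\in F}n_{\mu_e}^{-1}.
\end{align*}
Take the geometric mean over $F$. Since $n_{\mu_e}\ge1$ and
$\Pr[e\in F]\ge\theta_{a,e}+\theta_{b,e}$,
\begin{align}
\label{eq:sector}
  \norm{\psi_\mu}^2\le\prod_a\bra{T_a}^{\otimes M}
  \bigotimes_{e\ni a}\big(n_{\mu_e}^{-\theta_{a,e}}\Pi_{\mu_e}\big)
  \ket{T_a}^{\otimes M}.
\end{align}
Now consider one leg, with partition $\mu$ and share $\theta$. Let
$\omega=\mathrm{diag}(\mu/M)$. By Schur's lemma and (A5), the Haar
average over unitaries $u$ satisfies
\begin{align*}
  \int du\,(u\omega^\theta u^\dagger)^{\otimes M}
  =\sum_\nu\frac{\chi_\nu(\omega^\theta)}{\dim\mathcal Q_\nu}\Pi_\nu
  \ge\frac{e^{-\theta MH(\mu/M)}}{\dim\mathcal Q_\mu}\Pi_\mu
  \ge\frac{n_\mu^{-\theta}\,\Pi_\mu}{\poly}.
\end{align*}
Each $u\omega u^\dagger$ is a density matrix. Using this bound on
every leg, the factor of vertex $a$ in \eqref{eq:sector} is at most
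$\poly\cdot\norm{T_a}_{\theta_a}^{2M}$. The triangle inequality then
gives $\norm{\psi}^M\le\poly\cdot\mcN(\mcT)^M$. Take $M$-th roots and
let $M\to\infty$.

\subsection{The second inequality}

Let $T$ be a single tensor with $\norm{T}_\theta=1$ and maximizer
$\sigma$, and let $X=\sum_eX_e$ with $X_e$ Hermitian. Taking powers on
the supports, define
\begin{align*}
  v(\zeta)=\bigotimes_e\sigma_e^{(1-\zeta)\theta_e/2}\;e^{\zeta X}T .
\end{align*}
Then $\norm{v(\zeta)}\le1$ when $\mathrm{Re}\,\zeta=0$, with equality
at $\zeta=0$. Also $\norm{v(\zeta)}\le\norm{e^XT}$ when
$\mathrm{Re}\,\zeta=1$. By (A3),
$\ln\norm{v(t)}\le t\ln\norm{e^XT}$ for $0\le t\le1$. Differentiate at
$t=0$ and use $M_e\sigma_e^{\theta_e}=\sigma_e$, which follows from
\eqref{eq:stat}. This gives
\begin{align*}
  \ln\norm{e^XT}\ge\mathrm{Re}\,\langle v(0)|v'(0)\rangle
  =\sum_e\Big(\Tr\sigma_eX_e
   -\frac{\theta_e}{2}\Tr\sigma_e\ln\sigma_e\Big).
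\end{align*}
Apply this to the normalized tensors of the balanced network $\mcT'$
and add over the vertices. The terms linear in $X$ cancel, so
\begin{align*}
  \norm{e^X\mcT'}^2\ge Z_s\exp\Big(\sum_es_eS_e\Big).
\end{align*}
The orbit of $\mcT'$ is the closed orbit in the orbit closure of
$\mcT$. By (A4) and the polar decomposition, the minimum of the left
side over $X$ is $Z_0$. \hfill$\blacksquare$

\end{document}
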